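# Values of Local and Sectional Solutions of Quadratic Programming Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function on a Hilbert space under $m$ convex quadratic constraints and finitely many affine constraints. A feasible point is called a sectional solution if it is a local solution on every finite-dimensional affine subspace through it. We prove that the objective values of sectional solutions form a countable set when $m=1$, and a set of zero $(m-1)/2$-dimensional Hausdorff measure when $m\ge2$. In particular, for $m\le3$ the objective is constant on every connected set of sectional solutions. The dimension $(m-1)/2$ is attained for $m=2,3$. For $m=4$ we construct a problem in $\ell^2$ with an arc of strict sectional solutions along which the objective strictly decreases. In suitable nonseparable spaces, strict local solutions themselves attain these dimensions, and for $m=4$ their values can fill an interval.

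## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, not necessarily separable. We are concerned with the problem

$$
\begin{aligned}
&\min\ f(x):=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\\
&\ \text{s.t.}\ \ g_i(x):=\tfrac12\langle x,Q_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,n.
\end{aligned}\tag{QCQP}
$$

Here $Q,Q_i$ are bounded self-adjoint operators, each $Q_i$ is positive semidefinite, and $Q_i=0$ for $i>m$, where $1\le m\le n$. Thus at most $m$ constraints are nonlinear. We write $F$ for the feasible set.

Under affine constraints in Euclidean spaces, local solutions are characterized by second-order conditions [9, 14]. Borwein [8] obtained sufficient conditions for finite-dimensional constraint sets, and Bonnans and Shapiro [7, Theorem 3.130] treated affine constraints in Hilbert spaces. Dong [10, Theorem 4.1] extended the characterization to regular points of (QCQP), with no restriction on the dimension. His assumption (H) says that an active constraint with zero derivative in a critical direction also has zero curvature in that direction. His conditions can be checked along segments. So, under his hypotheses, a point that is locally optimal on all finite-dimensional sections is a local solution.

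Without (H) this implication fails (Example 2.3), and we ask how badly it can fail. In a separable space the local solutions have only countably many values, because each value is the minimum of $f$ on the intersection of $F$ with a member of a countable base. This suggests the following question.

*How many values can $f$ take at points that pass every finite-dimensional test of local optimality? Can $f$ strictly decrease along an arc of such points?*

The purpose of this paper is to show that the answer is governed by $m$. The sharp upper bound for the Hausdorff dimension of these values is $\min\{1,(m-1)/2\}$, and a descending arc can exist if and only if $m\ge4$. The same dimension bound is sharp for the values of local solutions when arbitrary Hilbert spaces are allowed.

The closest earlier results concern Sard's theorem. Whitney [17] constructed a $C^1$ function that is not constant on an arc of critical points. On $\ell^2$, the critical values of a smooth function, and even of a cubic polynomial, can fill an interval [4, 12]. The positive results of Smale [15] and of Lerario, Rizzi and Tiberio [13] require a Fredholm property or fast finite-dimensional approximation, and the counterexamples in [13] have degree at least three. Our data have degree two, and our examples consist of points with a strong minimality property. Our upper bound holds for each fixed problem, with no compactness assumption, Legendre condition or constraint qualification. We know of no earlier result on the question above.

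Section 2 contains preliminaries. The upper bound is proved in Section 3. In Section 4 we construct problems with prescribed values and deduce sharpness. Section 5 concludes the paper.

## 2. Notations and preliminary results

Put $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$ and $Q(\lambda)=Q+\sum_i\lambda_iQ_i$. A *multiplier* at $\bar x\in F$ is a vector $\lambda\ge0$ with $\nabla_xL(\bar x,\lambda)=0$ and $\lambda_ig_i(\bar x)=0$ for all $i$. The *index* $\operatorname{ind}A$ of a self-adjoint operator is the supremum of the dimensions of the subspaces on which its form is negative definite. We write $\operatorname{mes}_s$ for $s$-dimensional Hausdorff measure. Countable sets may be finite.

**Definition 2.1.** A point $\bar x\in F$ is a *(strict) sectional solution* if it is a (strict) local minimizer of $f$ on $F\cap(\bar x+V)$ for every finite-dimensional subspace $V\subset\mathcal H$. The set of sectional solutions is denoted by $S$.

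This is local minimality with respect to the finite topology, as used by Arutyunov [2]. Every local solution belongs to $S$. The next lemma is the classical sufficient condition.

**Lemma 2.2.** *Suppose that all constraints are active at $\bar x$, that $\lambda$ is a multiplier with positive entries, and that*

$$\langle h,Q(\lambda)h\rangle>0\quad\text{whenever } h\ne0 \text{ and } \langle\nabla g_i(\bar x),h\rangle=0\ \text{ for all } i.\tag{2.1}$$

*Then $\bar x$ is a strict sectional solution.*

*Proof.* For $y\in F$,
$$f(y)-f(\bar x)=\tfrac12\langle y-\bar x,Q(\lambda)(y-\bar x)\rangle+\sum_i\lambda_i|g_i(y)|.$$
Let $y_j\to\bar x$ in $F\cap(\bar x+V)$, with $y_j\ne\bar x$. Along a subsequence, $(y_j-\bar x)/\|y_j-\bar x\|\to h\ne0$. If some $\langle\nabla g_i(\bar x),h\rangle$ is nonzero, the sum dominates the quadratic term. Otherwise the quadratic term is eventually positive. In both cases $f(y_j)>f(\bar x)$ eventually along the subsequence. ∎

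The following example shows that $S$ can contain points that are not local solutions.

**Example 2.3.** For $x=(x_0,x_1,\dots)\in\ell^2$ let
$$g_1(x)=\sum_{j\ge1}x_j^2-x_0,\qquad f(x)=\sum_{j\ge1}x_j^2/j-x_0^2-g_1(x).$$
Lemma 2.2 applies at $0$ with $\lambda=1$. But the point with $x_0=t^2$, $x_j=t$ and all other coordinates zero is feasible, and its value $t^2/j-t^4$ is negative for $j>t^{-2}$.

The next lemma and its proof by penalization are a special case of Arutyunov's index theorem [2].

**Lemma 2.4.** *Suppose that $g_i(x^0)<0$ for some $x^0$ and all $i$. Then every $\bar x\in S$ has a multiplier with $\operatorname{ind}Q(\lambda)\le n$.*

*Proof.* Put $\bar h=x^0-\bar x$. By convexity, $\langle\nabla g_i(\bar x),\bar h\rangle<0$ for every active $i$. For a finite-dimensional subspace $V\ni\bar h$, let $\Lambda_V$ consist of the $\lambda\ge0$ such that $\lambda_ig_i(\bar x)=0$ for all $i$, $\nabla_xL(\bar x,\lambda)\perp V$, and the form of $Q(\lambda)$ on $V$ has index at most $n$. This set is closed, and testing with $\bar h$ shows that it is bounded.

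Let $x_j$ minimize the $C^2$ function
$$f(x)+\|x-\bar x\|^4+j\sum_i\max\{g_i(x),0\}^3$$
on a small closed ball about $\bar x$ in $\bar x+V$. Every cluster point $x$ is feasible and satisfies $f(x)+\|x-\bar x\|^4\le f(\bar x)$. Hence $x_j\to\bar x$.

Put $\lambda^j_i=3j\max\{g_i(x_j),0\}^2$. For large $j$ this vanishes when $i$ is inactive at $\bar x$. The first-order condition gives $\nabla_xL(x_j,\lambda^j)+o(1)\perp V$, so $(\lambda^j)$ is bounded, again by testing with $\bar h$. By the second-order condition, $Q(\lambda^j)+o(1)$ becomes nonnegative on $V$ after adding a form of rank at most $n$. Thus every cluster point of $(\lambda^j)$ lies in $\Lambda_V$.

The nonempty compact sets $\Lambda_V$ decrease as $V$ grows. Any point of their intersection is the required multiplier. ∎

We also need a known fact from measure theory; compare [5, 11]. We include its proof.

**Lemma 2.5.** *Let $k\ge1$, $E\subset\mathbb R^k$, and let $v\colon E\to\mathbb R$ satisfy $|v(p)-v(q)|\le C|p-q|^2$. Then $\operatorname{mes}_{k/2}v(E)=0$.*

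*Proof.* We may assume that $E$ is compact. Covering by cubes shows that Lebesgue null subsets of $E$ have $\operatorname{mes}_{k/2}$-null images.

Fix an integer $N\ge1$. If $p$ is a density point of $E$ and $\rho$ is small, each point of the closed ball $B(p,\rho)$ is within $\rho/N$ of $E$. So any $q\in E\cap B(p,\rho)$ is joined to $p$ by $N$ steps in $E$ of length at most $3\rho/N$. This gives $|v(q)-v(p)|\le9C\rho^2/N$.

By Vitali's theorem, almost all of $E$ is covered by disjoint balls of this kind with radii $\rho_j\le1$. The sum $\sum\rho_j^k$ is bounded independently of $N$. Hence the $k/2$-dimensional Hausdorff content of $v(E)$ is $O(N^{-k/2})$. Let $N\to\infty$. ∎

## 3. Upper bounds for the set of values

In this section we bound the size of $f(S)$. Multipliers of finite index lie in a convex subset of $\mathbb R^m$, and we treat its interior and its boundary separately.

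**Theorem 3.1.** *Consider (QCQP) in an arbitrary real Hilbert space.*

(i) *If $m=1$, then $f(S)$ is countable.*

(ii) *If $m\ge2$, then $\operatorname{mes}_{(m-1)/2}f(S)=0$.*

*Proof.* **Step 1: reduction to equations.** Assume $F\neq\emptyset$. If $g_i$ vanishes on the convex set $F$, then $Q_i(x-y)=0$ and $\langle\nabla g_i(y),x-y\rangle=0$ for all $x,y\in F$. Thus $g_i$ vanishes on the closed affine hull of $F$. Restrict the problem to this hull and delete all such constraints. This changes neither $F$ nor $S$. Each remaining constraint is negative somewhere on $F$, and averaging gives a point at which all of them are negative. So Lemma 2.4 applies.

There are finitely many possible active sets, and we fix one. Restrict to the affine subspace on which its affine constraints vanish, and replace the inactive or deleted functions among $g_1,\dots,g_m$ by $0$. It now suffices to bound the values $f(x)$ on
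$$Z=\{(x,\lambda)\in\mathcal H\times\Omega:\ g_1(x)=\dots=g_m(x)=0,\ \nabla_xL(x,\lambda)=0\},$$
where $\Omega=\{\lambda\in\mathbb R^m:\operatorname{ind}Q(\lambda)<\infty\}$. A bounded form has finite index exactly when it is nonnegative on a closed subspace of finite codimension. Therefore $\Omega$ is convex.

**Step 2: interior multipliers give countably many values.** The interior of $\Omega$ is covered by the interiors of countably many $m$-simplices contained in $\Omega$. Fix one such simplex $\Delta$, with vertices $\lambda^0,\dots,\lambda^m$. Choose a closed subspace $W$ of finite codimension on which all the forms $Q(\lambda^j)$ are nonnegative, and put
$$[w,w']=\sum_j\langle w,Q(\lambda^j)w'\rangle,\qquad w,w'\in W.$$
Let $\widetilde W$ be the Hilbert space obtained by factoring out null vectors and completing. The natural map $\pi\colon W\to\widetilde W$ has dense range. For $\lambda\in\operatorname{int}\Delta$ we have
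$$\langle w,Q(\lambda)w'\rangle=[A(\lambda)\pi w,\pi w'],$$
where $A(\lambda)$ is bounded, self-adjoint and affine in $\lambda$. It is invertible, being bounded below by the least barycentric coordinate of $\lambda$.

For $y\in W^\perp$, the functional $\langle\nabla_xL(y,\lambda),\cdot\rangle$ on $W$ depends polynomially on $(y,\lambda)$ and lies in a fixed finite-dimensional space $B$. Let $B_1\subset B$ consist of the functionals of the form $[\beta,\pi\,\cdot\,]$ with $\beta\in\widetilde W$. Let $\varphi=(\varphi_1,\dots,\varphi_N)$ be a basis of a complement of $B_1$. Then
$$L(y+w,\lambda)=L(y,\lambda)+[\beta,\pi w]+\gamma\cdot\varphi(w)+\tfrac12[A(\lambda)\pi w,\pi w],\tag{3.1}$$
with polynomial maps $\beta=\beta(y,\lambda)\in\widetilde W$ and $\gamma=\gamma(y,\lambda)\in\mathbb R^N$.

Suppose that $(y+w,\lambda)\in Z$ and $\lambda\in\operatorname{int}\Delta$. Then the derivatives of (3.1) in $y$, $w$ and $\lambda$ all vanish. The derivative in $w$ gives
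$$[\beta+A(\lambda)\pi w,\pi\,\cdot\,]+\gamma\cdot\varphi=0.$$
Hence $\gamma\cdot\varphi\in B_1$, so $\gamma=0$ and $\pi w=-A(\lambda)^{-1}\beta$. Together with the derivatives in $y$ and $\lambda$, this shows that $(y,\varphi(w),\lambda)$ is a critical point of
$$\Phi(y,\eta,\lambda)=L(y,\lambda)-\tfrac12[A(\lambda)^{-1}\beta,\beta]+\gamma\cdot\eta,$$
with critical value $f(y+w)$. The function $\Phi$ is real-analytic on an open subset of a finite-dimensional space. Such a function has only countably many critical values [16].

**Step 3: boundary multipliers.** If $\operatorname{ind}Q(\lambda)<\infty$, the negative spectrum of $Q(\lambda)$ is finite. So $Z$ is the union of the sets
$$Z_j=\{(x,\lambda)\in Z:\ \|x\|\le j,\ \operatorname{spec}Q(\lambda)\cap(-1/j,0)=\emptyset\}.$$
On $Z_j$ the spectral theorem gives $Q(\lambda)+jQ(\lambda)^2\ge0$.

Let $(x,\lambda),(y,\mu)\in Z_j$ and $h=y-x$. The definition of $Z$ gives
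$$f(y)-f(x)=\tfrac12\langle h,Q(\lambda)h\rangle,\qquad Q(\lambda)h=\sum_i(\lambda_i-\mu_i)\nabla g_i(y).$$
Consequently $f(y)-f(x)\ge-\frac j2\|Q(\lambda)h\|^2\ge-C_j|\lambda-\mu|^2$. Interchanging the two pairs, we obtain
$$|f(y)-f(x)|\le C_j|\lambda-\mu|^2.\tag{3.2}$$
In particular, on $Z_j$ the value $f(x)$ is determined by $\lambda$.

If $m=1$, then $\partial\Omega$ has at most two points, and (i) follows. If $m\ge2$, then $\partial\Omega$ either lies in a hyperplane or is locally a Lipschitz graph. So it is covered by countably many Lipschitz images of subsets of $\mathbb R^{m-1}$. Now (ii) follows from (3.2), Lemma 2.5 and Step 2. ∎

**Corollary 3.2.** *If $m\le3$, then $f(S)$ has Lebesgue measure zero, and $f$ is constant on every connected subset of $S$.*

*Proof.* The first assertion follows from Theorem 3.1. The image of a connected set is an interval, which must then be a point. ∎

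## 4. Problems with prescribed values

In this section we prove a near converse of (3.2). For a function $v$ on $E\subset\mathbb R^k$, put
$$\operatorname{osc}(t)=\sup\{|v(p)-v(q)|:\ p,q\in E,\ |p-q|\le t\}.$$
We use the assumption
$$\sum_{j\ge0}4^j\operatorname{osc}(2^{-j})<\infty.\tag{D}$$
It holds, for example, if $|v(p)-v(q)|\le C|p-q|^{2+\alpha}$ with $\alpha>0$.

**Theorem 4.1.** *Let $k\ge1$, let $E\subset\mathbb R^k$ be compact, and let $v\colon E\to\mathbb R$ have a zero and satisfy* (D). *Then there are a problem (QCQP) with $n=m=k+1$ strongly convex constraints and distinct feasible points $x_r$, $r\in E$, such that:*

(a) *$f(x_r)=v(r)$;*

(b) *all constraints are active at $x_r$, their gradients are linearly independent, and* (2.1) *holds for a multiplier with positive entries.*

*In particular, each $x_r$ is a strict sectional solution. In addition, one can arrange either one of the following:*

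(c) *$\mathcal H$ is separable and $r\mapsto x_r$ is continuous;*

(c′) *each $x_r$ is a strict local solution, with $\mathcal H$ possibly nonseparable.*

We need two lemmas. In both, $E$ is compact, $\operatorname{diam}E<1$, and (D) holds. Put $d=k+1$ and $z_p=(p,v(p))\in\mathbb R^d$. For a Schwartz function $\psi$, define $\tilde\psi$ by $\psi(z)=\int e^{i\xi\cdot z}\tilde\psi(\xi)\,d\xi$.

Let $\mathcal A$ consist of the real functions on $E^3$ of the form
$$\Phi(p,q,r)=\int e^{i(\xi\cdot z_p+\eta\cdot z_q+\zeta\cdot z_r)}\,d\mu(\xi,\eta,\zeta),\tag{4.1}$$
where $\mu$ is a finite complex measure. The infimum of the total variations of such $\mu$ is a norm that makes $\mathcal A$ a Banach algebra. If $\psi\in C_c^\infty$ and $\ell$ is a linear map, then $\psi(\ell(z_p,z_q,z_r))$ has norm at most $\|\tilde\psi\|_{L^1}$, *independently of $\ell$*. The same bound holds for an average over a continuous family of maps $\ell$.

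Define the symmetric vector kernel
$$\Gamma(p,q)=\big(v(p)-v(q)\big)\frac{p-q}{|p-q|^2},\qquad\Gamma(p,p)=0.$$
It satisfies $(p-q)\cdot\Gamma(p,q)=v(p)-v(q)$. The dyadic treatment of divided differences below is modelled on the theory of operator Lipschitz functions [1].

**Lemma 4.2.** *The entries of $\Gamma$ belong to $\mathcal A$. There is a $k\times k$ matrix function $M$ with entries in $\mathcal A$ such that*
$$\Gamma(p,q)-\Gamma(p,r)=M(p,q,r)(q-r),\tag{4.2}$$
$$M(p,r,r)^{\mathsf T}(p-r)=\Gamma(p,r),\qquad M(r,r,r)=0.\tag{4.3}$$

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R^k)$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put
$$\chi_j(x)=\chi(2^jx),\qquad\kappa(x)=x/|x|^2,\qquad\kappa_j=(\chi_j-\chi_{j+1})\kappa.$$
Then $\kappa_j(x)=2^j\kappa_0(2^jx)$ is smooth, vanishes near $0$, and is supported in $|x|\le2^{1-j}$. For $0<|x|<1$,
$$\sum_{l\ge j}\kappa_l=\chi_j\kappa,\qquad\sum_{0\le l<j}\kappa_l=(1-\chi_j)\kappa.$$

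Let $o_j=\operatorname{osc}(2^{2-j})$, and choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(t)=t$ on $[-1,1]$. Put $D_j(p,q)=o_j\psi\big((v(p)-v(q))/o_j\big)$, with $D_j=0$ if $o_j=0$. Then $D_j$ has norm $O(o_j)$ and equals $v(p)-v(q)$ when $|p-q|\le2^{2-j}$. Hence
$$\Gamma^{(j)}(p,q):=(v(p)-v(q))\kappa_j(p-q)=D_j(p,q)\kappa_j(p-q)$$
has norm $O(2^jo_j)$, and $\Gamma=\sum_{j\ge0}\Gamma^{(j)}$ has entries in $\mathcal A$.

Define
$$
\begin{aligned}
A_j&=\big(\Gamma^{(j)}(p,q)-\Gamma^{(j)}(p,r)\big)\sum_{0\le l<j}\kappa_l(q-r)^{\mathsf T},\\
B_j&=-\chi_j(q-r)\,(v(p)-v(r))\int_0^1\kappa_j'\big(p-r-\tau(q-r)\big)\,d\tau,\\
C_j&=-\kappa_j(p-q)\sum_{l\ge j}\Gamma^{(l)}(q,r)^{\mathsf T}.
\end{aligned}
$$
Since $B_j$ vanishes unless $|p-r|\le2^{2-j}$, we may replace $v(p)-v(r)$ in it by $D_j(p,r)$. Thus $A_j$ and $B_j$ have norm $O(4^jo_j)$, and $C_j$ has norm $O(2^j\sum_{l\ge j}2^lo_l)$. By (D), the series $M=\sum_j(A_j+B_j+C_j)$ converges absolutely in $\mathcal A$.

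Applied to the vector $q-r$, the three matrices give, respectively,
$$
\begin{gathered}
(1-\chi_j(q-r))\big(\Gamma^{(j)}(p,q)-\Gamma^{(j)}(p,r)\big),\\
\chi_j(q-r)(v(p)-v(r))\big(\kappa_j(p-q)-\kappa_j(p-r)\big),\\
-\chi_j(q-r)(v(q)-v(r))\kappa_j(p-q).
\end{gathered}
$$
These add up to $\Gamma^{(j)}(p,q)-\Gamma^{(j)}(p,r)$, which proves (4.2).

When $q=r$, only the $B_j$ remain. So $M(r,r,r)=0$, and $M(p,r,r)=-(v(p)-v(r))\kappa'(p-r)$ for $p\ne r$. The matrix $\kappa'(x)$ is symmetric and $\kappa'(x)x=-\kappa(x)$. This proves (4.3). ∎

**Lemma 4.3.** *For each $\theta\in\{0,\frac12\}$ there is a real Hilbert space $X$, the closed span of linearly independent unit vectors $e_p$, $p\in E$, with the following properties.*

(i) *There are a bounded functional $s$ and bounded operators $T_1,\dots,T_k$ with $s(e_p)=1$ and $T_ie_p=p_ie_p$.*

(ii) *There are bilinear forms $\Gamma_i$ and $M^r_{ij}$, bounded uniformly in $r\in E$, with $\Gamma_i(e_p,e_q)=\Gamma_i(p,q)$ and $M^r_{ij}(e_p,e_q)=M_{ij}(p,q,r)$.*

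(iii) *If $s(h)=0$ and $(T_i-r_i)h\in\mathbb Re_r$ for all $i$, then $\|h\|\le2|\langle e_r,h\rangle|$.*

(iv) *Off the diagonal, $\langle e_p,e_q\rangle$ is continuous and less than $1$. If $\theta=0$, then $X$ is separable and $p\mapsto e_p$ is continuous. If $\theta=\frac12$, then*
$$|a|\le\sqrt2\,\|(T_i-r_i)h-ae_r\|\quad\text{for all } h\in X,\ a\in\mathbb R.$$

*Proof.* Choose measures $\mu$ as in (4.1) for the entries of $\Gamma$ and $M$. Let $\sigma$ be the sum of the Dirac measure at $0$ and the first two marginals of all the measures $|\mu|$. Put $\omega(\xi)=(1+|\xi|)^{-d-1}$ and $w=\sigma*\omega$. Then $w$ is integrable, and
$$w\ge\omega,\qquad w(\xi+\eta)\le(1+|\eta|)^{d+1}w(\xi).\tag{4.4}$$
For a finitely supported function $x\colon E\to\mathbb R$, set $\hat x(\xi)=\sum_px(p)e^{i\xi\cdot z_p}$ and
$$\|x\|^2=(1-\theta)\frac{\int|\hat x|^2w}{\int w}+\theta\sum_px(p)^2.$$
Let $X$ be the completion, and let $e_p$ be the indicator of $p$. The map $x\mapsto\hat x\in L^2(w)$ extends to $X$. If $\theta=\frac12$, so does the map $x\mapsto(x(p))\in\ell^2(E)$. The formula for the norm remains valid on $X$.

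For finitely supported $x$ and $\psi\in C_c^\infty(\mathbb R^d)$,
$$\sum_p\psi(z_p)x(p)e^{i\xi\cdot z_p}=\int\hat x(\xi+\eta)\tilde\psi(\eta)\,d\eta.\tag{4.5}$$
Choose $\psi$ with $\psi(z_p)=p_i$ on $E$. Minkowski's inequality and (4.4) then show that $T_i$ is bounded.

Next choose $\psi$ with $\psi(z_p)=1$ on $E$. The Cauchy–Schwarz inequality gives $|\hat x(\xi)|^2\le C\int|\hat x(\xi+\eta)|^2\omega(\eta)\,d\eta$. Integrating against $\sigma$, we get $\|\hat x\|_{L^2(\sigma)}\le C\|x\|$. This bounds $s(x)=\hat x(0)$. It also proves (ii), because for each entry $\Phi$ of $\Gamma$ or $M$,
$$\Big|\sum_{p,q}x(p)y(q)\Phi(p,q,r)\Big|\le\int|\hat x(\xi)||\hat y(\eta)|\,d|\mu|\le\|\hat x\|_{L^2(\sigma)}\|\hat y\|_{L^2(\sigma)}.$$

For (iii), associate with $x\in X$ the tempered distribution $\psi\mapsto\int\hat x\tilde\psi$. It depends continuously on $x$, since $w\ge\omega$. For $x=e_p$ it is the Dirac measure at $z_p$. Hence it is always supported on the compact graph of $v$, and $T_i$ acts on it as multiplication by the $i$-th coordinate.

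Under the hypothesis of (iii), the distribution of $h$ is therefore supported at $z_r$. So $\hat h(\xi)=P(\xi)e^{i\xi\cdot z_r}$ for a polynomial $P$. As $\int|P|^2\omega<\infty$, the polynomial is constant. By (4.5) at $\xi=0$ and continuity, this constant is $s(h)=0$. If $\theta=0$, we conclude that $h=0$. If $\theta=\frac12$, the hypothesis also gives $h(p)=0$ for $p\ne r$. Then $\|h\|=|h(r)|/\sqrt2$ and $\langle e_r,h\rangle=h(r)/2$. This proves (iii).

The first assertions of (iv) follow from dominated convergence, the positivity of $w$ and the separability of $L^2(w)$. The last one holds because the $r$-coordinate of $(T_i-r_i)h-ae_r$ is $-a$. ∎

*Proof of Theorem 4.1.* Denote the given set by $E_0$. Enlarge it to $E$ by adding $k+1$ affinely independent points $q^0,\dots,q^k\notin E_0$, at which we put $v=0$. After a translation and a dilation, $\operatorname{diam}E<1$, $0\in E$ and $v(0)=0$. These changes preserve (D). Let $X$ be given by Lemma 4.3, and put $\mathcal H=\ker s$. We build the problem on the affine space $\{s=1\}=e_0+\mathcal H$, with origin $e_0$, and take $x_r=e_r$.

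**Step 1: the problem.** For a small $\varepsilon>0$, to be fixed below, define bounded bilinear forms
$$
\begin{aligned}
K(x,y)&=\langle x,y\rangle-s(x)s(y),\\
G_i(x,y)&=K(T_ix,y)+K(x,T_iy)-\varepsilon\Gamma_i(x,y),\\
P_r(x,y)&=\sum_iK\big((T_i-r_i)x,(T_i-r_i)y\big)-\varepsilon\sum_{i,j}M^r_{ij}\big((T_i-r_i)x,(T_j-r_j)y\big).
\end{aligned}
$$
Note that $K(e_r,e_r)=G_i(e_r,e_r)=0$ and $P_r(e_r,\cdot)=0$. By (4.2),
$$P_r(e_p,e_q)=(p-r)\cdot(q-r)\,K(e_p,e_q)-\varepsilon(p-r)\cdot\Gamma(p,q)+\varepsilon\big(v(p)-v(r)\big).$$
This is symmetric in $p,q$, because $(p-q)\cdot\Gamma(p,q)=v(p)-v(q)$. Expanding in $r$ and using density, we find
$$P_r=P_0-\sum_ir_iG_i+|r|^2K-\varepsilon v(r)\,s\otimes s.\tag{4.6}$$

On $\{s=1\}$, with $m=k+1$, put
$$
\begin{aligned}
g_i(x)&=K(x,x)+\delta G_i(x,x)\quad(i\le k),\\
g_m(x)&=K(x,x)-\delta\sum_{i\le k}G_i(x,x),\\
f(x)&=P_0(x,x)-mNK(x,x).
\end{aligned}
$$
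Since $K(h,h)=\|h\|^2$ on $\mathcal H$, all the $g_i$ are strongly convex for small $\delta>0$. They are obtained from $K,G_1,\dots,G_k$ by an invertible linear transformation. Moreover $g_i(e_r)=0$ and $f(e_r)=\varepsilon v(r)$. Dividing $f$ and the multipliers by $\varepsilon$ at the end of the proof will give (a).

Define $\lambda=\lambda(r)$ by $\sum_i\lambda_i=mN+|r|^2$ and $\delta(\lambda_i-\lambda_m)=-r_i$ for $i\le k$. For large $N$, all $\lambda_i(r)$ are at least $1$. By (4.6), for $h\in\mathcal H$,
$$L(e_r+h,\lambda(r))=f(e_r)+P_r(h,h).\tag{4.7}$$
Thus $\lambda(r)$ is a multiplier at $e_r$, and the form of $Q(\lambda(r))$ is $2P_r$.

**Step 2: linear independence.** Suppose that the constraint gradients at $e_r$, $r\in E_0$, are dependent. Then some combination $b_0K(e_r,\cdot)+\sum_ib_iG_i(e_r,\cdot)$ with $(b_0,b)\ne0$ vanishes on $\mathcal H$. It also vanishes at $e_r$, hence on $X$. Evaluating at the added points gives
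$$\big(b_0+b\cdot(r+q^l)\big)K(e_r,e_{q^l})-\varepsilon\,b\cdot\Gamma(r,q^l)=0,\qquad l=0,\dots,k.$$
For $\varepsilon=0$ this system is nonsingular, by Lemma 4.3(iv) and affine independence. Its coefficients are continuous in $r$ on the compact set $E_0$. So for small $\varepsilon$ it is nonsingular for all $r\in E_0$, a contradiction.

**Step 3: positivity.** For $h\in\mathcal H$ put
$$u_i=(T_i-r_i)h,\qquad a_i=s(u_i),\qquad u_i^0=u_i-a_ie_r\in\mathcal H,\qquad G_i^r=G_i-2r_iK.$$
We write $u$ and $u^0$ for the corresponding elements of $X^k$. We have
$$\sum_jM^r_{ij}(e_r,u_j)=\Gamma_i(e_r,h),\qquad\sum_iM^r_{ij}(u_i,e_r)=\Gamma_j(e_r,h).$$
Indeed, both identities are linear and continuous in $h\in X$, and for $h=e_q$ they follow from (4.2) and (4.3), respectively. Since $M^r_{ij}(e_r,e_r)=0$, it follows that
$$\sum_{i,j}M^r_{ij}(u_i,u_j)=\sum_{i,j}M^r_{ij}(u^0_i,u^0_j)+2\sum_ia_i\Gamma_i(e_r,h).$$
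Also,
$$K(u_i,u_i)=\|u_i^0\|^2+2a_iK(e_r,u_i),\qquad G^r_i(e_r,h)=K(e_r,u_i)-\varepsilon\Gamma_i(e_r,h).$$
The forms $M^r_{ij}$ are uniformly bounded. So, for small $\varepsilon$ independent of $r$,
$$P_r(h,h)\ge\tfrac12\|u^0\|^2+2\sum_ia_iG_i^r(e_r,h).\tag{4.8}$$

If $h$ is orthogonal to all the constraint gradients, then $K(e_r,h)=0$ and $G_i^r(e_r,h)=0$. Hence $P_r(h,h)\ge\frac12\|u^0\|^2$. If in addition $u^0=0$, Lemma 4.3(iii) gives $h=0$, because $\langle e_r,h\rangle=K(e_r,h)=0$. This proves (b). The choice $\theta=0$ gives (c).

**Step 4: local optimality for $\theta=\frac12$.** By Lemma 4.3(iv), $|a|\le\sqrt2\|u^0\|$, and so $\|u\|\le3\|u^0\|$. We also have $|a|\le C\|h\|$. Let $x=e_r+h$ be feasible. Then
$$2G_i^r(e_r,h)=G_i^r(x,x)-G_i^r(h,h),\qquad|G_i^r(x,x)|\le C\sum_j|g_j(x)|.$$
By (4.2) and $s(h)=0$, we have $\Gamma_i(h,h)=\sum_jM^r_{ij}(h,u_j)$. Therefore
$$|G_i^r(h,h)|=|2K(u_i,h)-\varepsilon\Gamma_i(h,h)|\le C\|h\|\,\|u^0\|.$$
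Insert these estimates in (4.7) and (4.8), and use $\lambda_j\ge1$ and $g_j(x)\le0$. We obtain
$$f(x)-f(e_r)\ge\big(\tfrac12-C\|h\|\big)\|u^0\|^2+\big(1-C\|h\|\big)\sum_j|g_j(x)|.$$

For small $h$, the right side is positive unless $u^0=0$ and all $g_j(x)=0$. In that case
$$0=K(x,x)=2\langle e_r,h\rangle+\|h\|^2.$$
Lemma 4.3(iii) then gives $\|h\|\le\|h\|^2$, so $h=0$. This proves (c′). ∎

The following example shows that the exponent in Theorem 3.1 cannot be lowered for $m=2,3$, and that the values can fill an interval for $m=4$.

**Example 4.4.** Let $k\in\{1,2,3\}$, and let $J$ be the set of positive integers that are not squares. Let $E\subset\mathbb R^k$ consist of the points with coordinates $p_i=\sum_{j\in J}b_{ji}2^{-j}$, where $b_{ji}\in\{0,1\}$. Put
$$v(p)=\sum_{j\in J}\sum_{i=1}^kb_{ji}2^{-N(j,i)}.$$
For $k=1,2$ take $N(j,i)=2j+i+\lceil j^{2/3}\rceil$. For $k=3$ let $N(j,i)$ be the position of $(j,i)$ in the lexicographic order of $J\times\{1,2,3\}$. In each case $N$ is strictly increasing in the lexicographic order, and $N(j,i)\ge2j+j^{2/3}$ for large $j$.

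Suppose that the digits of $p$ and $q$ first differ at level $j$. The next square is at most $j+2\sqrt j+1$. Hence
$$|p-q|\ge2^{-j-2\sqrt j-1},\qquad|v(p)-v(q)|\le2^{1-N(j,1)}.$$
Thus $|p-q|\le2^{-l}$ forces $j\ge l-2\sqrt l-1$. It follows that $4^l\operatorname{osc}(2^{-l})\le2^{-l^{2/3}/2}$ for large $l$, so (D) holds.

For $k=3$ we have $v(E)=[0,1]$. For $k=1,2$, the set $v(E)$ consists of the numbers whose binary digits are supported on a fixed set of positions of density $k/2$. Its Hausdorff dimension is therefore $k/2$ [6, Section 1.4].

Now apply Theorem 4.1. For $m=2,3,4$ we get problems in which $f(S)$ has dimension $\frac12$, has dimension $1$, and contains $[0,1]$, respectively. With (c), these problems are posed in $\ell^2$. With (c′), all the values in $v(E)$ are attained at strict local solutions, in a nonseparable space.

The last example shows that the constancy assertion of Corollary 3.2 fails for $m=4$.

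**Example 4.5.** By a theorem of Assouad [3, Section 4], for each $\beta\in(\frac13,1)$ there are a map $\gamma\colon[0,1]\to\mathbb R^3$ and a constant $C$ such that
$$C^{-1}|t-t'|^\beta\le|\gamma(t)-\gamma(t')|\le C|t-t'|^\beta.$$
The use of such arcs to produce functions of Whitney's type is classical [5]. Take $\beta=\frac25$, $E=\gamma([0,1])$ and $v(\gamma(t))=-t$. Then $|v(p)-v(q)|\le C'|p-q|^{5/2}$, so (D) holds.

Theorem 4.1(c) gives a quadratic function $f$ on an intersection of four ellipsoids in $\ell^2$, and a continuous feasible arc $x(t)=x_{\gamma(t)}$, with
$$f(x(t))=-t,\qquad0\le t\le1.$$
At every point of this arc the constraint gradients are linearly independent, strict complementarity holds, and (2.1) is satisfied. Every $x(t)$ is thus a strict local solution on each finite-dimensional section through it. Yet no $x(t)$ with $t<1$ is a local solution.

**Remark 4.6.** The arc is bounded, so we may add any number of inactive ball constraints. A descending arc of strict sectional solutions therefore exists for every $m\ge4$.

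## 5. Conclusions

We have bounded the set of values of (QCQP) at points that are locally optimal on all finite-dimensional sections. It is countable for one nonlinear constraint. For two and three nonlinear constraints it has zero Hausdorff measure in dimensions $\frac12$ and $1$, respectively, and both dimensions are attained. Four nonlinear constraints are the fewest that allow an interval of values or a descending arc of such points. The dimension bounds and the threshold for an interval are also sharp for local solutions, provided nonseparable spaces are admitted.

We have not characterized the possible value sets exactly. The estimate (3.2) corresponds to boundedness of the terms in (D), whereas our construction requires their summability.
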